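# A short analysis of top-down search for learning Boolean networks of gene expression

Claude

*Autonomous unpublished manuscript*

**Abstract** Nam, Seo and Kim (2006) gave a randomized algorithm that learns a Boolean network with $n$ genes and fixed indegree $k$ from $m$ measurements in average time $O(mn^{k+1}/(\log m)^{k-1})$. It searches random sets of $\Theta(\log m)\le n$ genes, and its analysis rests on coupon collection calculations for random data. We observe that all the tests inside such a set can be answered from one table of counts, within the time allowed for building the table. The bound then follows from a single power series. It holds at any noise ratio and for all data in which each gene has $k$ parents consistent at that ratio. For the implementation that rereads the data at each test, we recover the original average-case estimate, under a weaker randomness assumption, by a short second moment argument.

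**Keywords** Boolean network · Top-down search · Best-fit extension · Contingency table · Time complexity

## 1. Introduction

A Boolean network describes the expression of each gene, quantized to 0 or 1, as a logical function of a few parent genes. To learn the network, one looks for $k$ genes that account for each gene's values over $m$ measurements, up to a permitted fraction of errors. Akutsu et al. (1999) tried every parent set with every Boolean function, in time $O(2^{2^k}mn^{k+1})$. Lähdesmäki et al. (2003) removed the factor $2^{2^k}$. Fast matrix multiplication gives further gains under various assumptions (Akutsu et al., 2000; Mossel et al., 2004), but here we are concerned with elementary search.

Nam et al. (2006) introduced the top-down search algorithm (TDSA). It draws a random set of $c=\Theta(\log m)$ genes, called a cover, and searches inside the cover only if the whole cover is consistent with the target. Their main result is that, for fixed $k$, the average time is

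$$O\big(mn^{k+1}/(\log m)^{k-1}\big). \tag{1}$$

Their proof, the only one we know, shows that a wrong cover is rarely searched. It treats the data on a wrong cover as independent fair bits. The noise-free case uses an exact coupon collection distribution, asymptotics of Stirling numbers, and a conditional occupancy calculation. A separate tail estimate handles noise ratios below $0.4$.

Our proof does not ask how often a wrong cover is searched, because searching it is cheap. For instance, a cover of $\frac12\log m$ genes has only $\sqrt m$ input patterns and $\sqrt m$ subsets. Once the patterns have been counted, testing every subset costs about as much as one pass through the data. Deleting genes one at a time extends this to all $c\le\log m$. Evaluating the tests in this way changes no decision of TDSA, and gives (1) for all data on which the required parents exist.

The tools are familiar. Computing smaller tables of counts from larger ones is the basis of data cube algorithms (Agarwal et al., 1996; Gray et al., 1997), and Moore and Lee (1998) used stored counts to speed up learning. Afrati et al. (2015) shared work among marginals by covering small sets of dimensions with larger ones. Tabulating groups of logarithmic size is the "Four Russians" idea (Arlazarov et al., 1970). The algorithm and the count of its rounds are due to Nam et al. Our contribution is to use these tools to remove the probability calculations on the data.

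In Section 2, we describe the tables. In Sections 3.1 and 3.2, we state TDSA and give the complete proof of (1). The rest is supplementary. In Section 3.3, we show that the original average-case estimate has a short proof even if every test rereads the data. In Section 4, we list all parent sets deterministically and gain another factor of $\log m$, for fixed $k$ and $2^k\le m\le 2^n$.

## 2. A counting approach to Boolean networks

Logarithms are to base 2. Arithmetic, array access and drawing a random integer take unit time on words of $O(\log mn)$ bits.

### 2.1. Tower diagrams and consistency

Each target gene is learned separately. Its data are $m$ *examples* $(x_j,y_j)$, where $x_j\in\{0,1\}^n$ lists the values of the candidate parents and $y_j\in\{0,1\}$ is the value of the target. If the target is excluded as its own parent, there are $n-1$ candidates, which does not affect the bounds.

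For a set $S$ of genes, the *tower diagram* is the table

$$T_S(u,b)=\#\{j: x_j|_S=u,\ y_j=b\},\qquad u\in\{0,1\}^S,\ b\in\{0,1\}.$$

The two counts at $u$ form a *tower*. The *inconsistency ratio* is

$$\mathrm{IR}(S)=\frac1m\sum_u\min\{T_S(u,0),T_S(u,1)\}.$$

This is the smallest fraction of errors made by any Boolean function of $S$, and it is attained by taking the majority value in each tower. A function of $S$ is also a function of any larger set, so

$$S\subseteq S'\quad\Longrightarrow\quad \mathrm{IR}(S')\le \mathrm{IR}(S). \tag{2}$$

Given $k\ge1$ and a noise ratio $nr\ge0$, a *parent set* is a set $P$ of $k$ genes with $\mathrm{IR}(P)\le nr$.

### 2.2. Costs of the basic operations

Let $1\le s=|S|\le\log m$. We store $T_S$ as an array indexed by $(u,b)$.

- Building $T_S$ from the examples takes time $O(sm)$.
- Reading $\mathrm{IR}(S)$ and a best-fit function from $T_S$ takes time $O(2^s)$.
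- Deleting a gene $g$ takes time $O(2^s)$. To obtain $T_{S\setminus\{g\}}$, add each pair of towers whose inputs differ only at $g$.

Thus a deletion halves the diagram and does not look at the examples (Table 1).

**Table 1** Deleting $g_2$ from a diagram with $m=12$. The last two columns are sums of adjacent pairs among the first four. Both diagrams have $\mathrm{IR}=2/12$.

| $(g_1,g_2)$ | (0,0) | (0,1) | (1,0) | (1,1) | (0,∗) | (1,∗) |
|---|---|---|---|---|---|---|
| Output 0 | 3 | 2 | 0 | 1 | 5 | 1 |
| Output 1 | 0 | 1 | 3 | 2 | 1 | 5 |

## 3. The top-down search and its running time

### 3.1. Algorithm

Fix thresholds $0\le nr\le nr_2\le nr_1$, all zero in the noise-free case, and a cover size $c$ with

$$k\le c\le\min(n,\log m). \tag{3}$$

The condition $c\le n$ only says that a cover exists. The condition $c\le\log m$ admits both choices of Nam et al.: $c=\lceil\log(m/2)\rceil$ without noise, and $2^c\approx m^{1/a}$ with $a>1$ for noisy data.

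For each target, TDSA repeats the following *round* independently until it returns a set.

(a) *Superset selection.* Draw a uniformly random set $S$ of $c$ genes. If $\mathrm{IR}(S)>nr_1$, end the round.

(b) *Core search.* Compute the core $C=\{g\in S:\mathrm{IR}(S\setminus\{g\})>nr_2\}$. If some $k$-set $Q$ with $C\subseteq Q\subseteq S$ has $\mathrm{IR}(Q)\le nr$, return such a set.

(In their Section 3.3, Nam et al. print the inequality for the noisy core in the opposite direction. We use the direction that agrees with their noise-free definition, and we count equality with a threshold as consistent.)

### 3.2. Analysis

**Theorem 1.** *Assume (3), and let the data be arbitrary except that the target has at least one parent set. With the tests in (b) evaluated from $T_S$, TDSA returns a parent set in expected time*

$$O\left((c+2^k)\,m\binom nk\Big/\binom ck\right),$$

*where the constant is absolute and the expectation is over the covers alone. In particular, if $k$ is fixed, $c=\Theta(\log m)$, and all $n$ targets have parent sets, the network is learned in expected time (1).*

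**Proof:** *Number of rounds.* Any returned set is a parent set, by the last test in (b). Fix a parent set $P$ and suppose $P\subseteq S$. By (2), $S$ passes (a). Also by (2), every $g\in S\setminus P$ has $\mathrm{IR}(S\setminus\{g\})\le nr\le nr_2$. Hence $C\subseteq P$, and the round returns a set. A random cover contains $P$ with probability

$$p=\binom ck\Big/\binom nk,$$

so the expected number of rounds is at most $1/p$.

*Cost of a round.* Step (a) takes time $O(cm)$. The core needs $c$ deletions from $T_S$, which take time $O(c2^c)=O(cm)$. It remains to test the $k$-subsets of $S$, and we can afford to test them all.

Order the genes of $S$. For $0\le d\le c-k$, let level $d$ consist of the $\binom{d+k}{k}$ sets obtained from $S$ by deleting $d$ of its first $d+k$ genes. Level $0$ is $S$ itself, and level $c-k$ consists of all its $k$-subsets. Restoring the last deleted gene of a set at level $d\ge1$ gives a set at level $d-1$. So, deleting genes in increasing order, we obtain each diagram at level $d$ by one deletion, in time $O(2^{c-d})$. The total time, including reading the ratios at the last level, is of order

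$$\sum_{d=0}^{c-k}\binom{d+k}{k}2^{c-d}\ \le\ 2^c\left(1-\tfrac12\right)^{-(k+1)}\ \le\ 2^{k+1}m, \tag{4}$$

by the series $\sum_{d\ge0}\binom{d+k}{k}z^d=(1-z)^{-(k+1)}$.

Every round therefore takes time $O((c+2^k)m)$, which proves the first claim. Since $\binom nk\le(en/k)^k$ and $\binom ck\ge(c/k)^k$, we have $1/p\le(en/c)^k$. For fixed $k$, the time for $n$ targets is thus $O(n\cdot cm\cdot(n/c)^k)$, which is (1). □

### 3.3. Application to the implementation that rereads the data

Nam et al. charge each test for a new pass through the examples. They estimate the cost of the rounds preceding the first cover that contains the true parents $P$. Their formulas count work per example, so their Section 3.2 displays (1) without the factor $m$. We now bound the same quantity.

Suppose the examples are independent copies of a random pair $(x,y)$. Let $P$ be a fixed $k$-set, and suppose there is a constant $\delta>0$ such that

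$$\Pr\big(h(x|_S)\ne y\big)\ge nr_1+\delta\quad\text{for every cover }S\not\supseteq P\text{ and every Boolean function }h. \tag{5}$$

In the model of Nam et al. the left side is $1/2$, so (5) holds for every fixed $nr_1<1/2$.

Condition (5) also holds, with $nr_1=0$ and $\delta=2^{-k}$, when $x$ is uniform and $y$ is any function of $x|_P$ that depends on all $k$ variables. Indeed, flipping a gene in $P\setminus S$ changes $y$ on at least a fraction $2^{1-k}$ of the inputs. It never changes $h$, so $h$ is wrong on half of these inputs.

**Theorem 2.** *Fix $k$ and $\delta$. Assume (3), (5), and one of the following:*

*(i) $nr_1=0$ and $x$ is uniform;*

*(ii) $2^c=O(m^{1/a})$ for a fixed $a>1$.*

*If every test rereads the examples, the rounds preceding the first cover that contains $P$ take average time $O(mn^k/c^{k-1})$. For $c=\Theta(\log m)$, the sum over $n$ such targets is (1).*

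**Proof:** Each test takes time $O(cm)$, and (b) makes at most $c+\binom ck\le 2c^k$ tests. By the Lemma in the Appendix, a fixed cover $S\not\supseteq P$ reaches (b) with probability $O(1/m)$. Its average cost is therefore $O(cm(1+c^k/m))$, which is $O(cm)$ because $c\le\log m$. The covers are independent of the data, and on average fewer than $1/p\le(en/c)^k$ of them precede the first one containing $P$. □

If $P$ is a parent set, at most one more round is needed, at cost $O(c^{k+1}m)$. Nam et al. do not count this round, whose cost is independent of $n$. It lies within the same bound whenever $n\ge c^2$. Theorem 1 counts every round and needs no such condition.

## 4. Learning all parent sets

A gene in real data may have many parent sets or none. Both cases are handled by applying (4) to a fixed list of covers.

**Corollary.** *For fixed $k$, $2^k\le m\le2^n$, and arbitrary data, the inconsistency ratios of all $k$-sets for all $n$ targets can be computed deterministically in time $O(mn^{k+1}/(\log m)^k)$.*

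**Proof:** Put $b=\lfloor(\log m)/k\rfloor\ge1$. Divide the genes into $t=\lceil n/b\rceil$ nonempty blocks of size at most $b$. Then $t\ge k$ and $t=O(n/\log m)$. For each measurement, pack the values in each block into one word. This is done once, in time $O(mn)$, which is within the bound because $\log m\le n$.

Every $k$-set lies in a union of $k$ blocks, and such a union has between $k$ and $\log m$ genes. For a given target, we build its diagram from the packed words in time $O(km)$. By (4), we then obtain the ratios of all its $k$-subsets in time $O(2^km)$. There are $n$ targets and at most $t^k$ unions. □

## 5. Conclusion

The bound (1) comes from two counts. A random cover contains a given parent set with probability $\binom ck/\binom nk$, and for fixed $k$ a cover with $2^c\le m$ can be searched completely in time $O(cm)$. Neither count depends on the distribution of the data, the noise ratio, or the uniqueness of the parents. The bound therefore also applies to biased and correlated expression profiles, provided parent sets exist. Our results concern operation counts, and we have not measured running times on expression data.

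## Appendix: The probability of accepting a wrong cover

The following estimate is used only in Theorem 2. Case (i) is the usual second moment argument for birthday collisions. Case (ii) is the union bound of Nam et al., with Hoeffding's inequality in place of their tail estimate.

*Lemma.* Under the assumptions of Theorem 2, every cover $S\not\supseteq P$ satisfies $\Pr(\mathrm{IR}(S)\le nr_1)=O(1/m)$, uniformly in $S$.

**Proof:** Let $N=2^c$, so that $2\le N\le m$.

(i) Say that two examples *conflict* if they agree on $S$ and have different outputs. Let $X$ be the number of conflicting pairs. Then $\mathrm{IR}(S)=0$ exactly when $X=0$.

Let $q_u\le\frac12$ be the probability of the less likely output given $x|_S=u$. Applying (5) to the function that predicts the more likely output gives $N^{-1}\sum_u q_u\ge\delta$. A given pair therefore conflicts with probability

$$\rho=N^{-2}\sum_u2q_u(1-q_u)\ge\delta/N.$$

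Disjoint pairs are independent. Each pair shares an example with fewer than $2m$ other pairs. Two such overlapping pairs both conflict with probability at most $\rho/N$, since the first pair must conflict and the third example must fall in the same tower. Hence $\operatorname{Var}X\le(1+2m/N)\,\mathrm EX$, where $\mathrm EX=\binom m2\rho$. Chebyshev's inequality gives

$$\Pr(X=0)\le\frac{\operatorname{Var}X}{(\mathrm EX)^2}\le\frac{N+2m}{\delta\binom m2}\le\frac{6}{\delta(m-1)}.$$

(ii) A binomial variable $B$ with $m$ trials satisfies $\Pr(B\le \mathrm EB-\delta m)\le e^{-2\delta^2m}$ (Hoeffding, 1963). The number of errors of a fixed Boolean function of $S$ is binomial, with mean at least $(nr_1+\delta)m$ by (5). There are $2^N$ such functions, so

$$\Pr(\mathrm{IR}(S)\le nr_1)\le2^Ne^{-2\delta^2m}.$$

This is $O(1/m)$ because $N=O(m^{1/a})$. □
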